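# Constant-Factor Optimal Update Policies for Monitoring Any Function of Independent Markov Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** A destination must track a function of $N$ independent, stationary, finite-state Markov sources. Each source sees only its own state and decides when to send an update over a reliable link with fixed delay. We give a randomized algorithm that needs only the transition matrices and black-box access to the function. It returns update rules whose cost, the error probability plus $\gamma$ times the update rate, is at most 16 times the optimum plus $\xi$. The optimum is over all protocols without feedback, including those with synchronized schedules, common randomness and inference from silence. The running time is polynomial in the input size, the delay, $\gamma$ and $1/\xi$. For bounded mean-square error the factor is 12. The proof also shows that the coupled problem is, up to a constant factor, a sum of $N$ single-source problems plus a tail error.

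## I. Introduction and Outline

A node that collects status updates usually wants them for a decision, such as which server to use or whether to raise an alarm. The decision depends on all sources together, but each source must choose on its own when to speak. Age of Information [1] avoids this difficulty by charging every source separately for staleness. Once the charge is the probability of a wrong decision, the worth of an update depends on what the other sources have reported.

As an example, let every source draw a fresh fair bit in each slot, let the destination want the parity, and let an update cost $\gamma<1$. If everyone is silent, the cost is $1/2$, and no single source can help by speaking. If everyone reports their ones, the cost is $\gamma N/2$, and no single source gains by reporting less. Either design can be worse than the other by an arbitrarily large factor. Improving one source at a time therefore gives no guarantee.

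Much is known for a single source. Threshold rules are optimal for Gauss–Markov sources [2], for autoregressive sources with symmetric unimodal noise [3], and for a Wiener process behind a queue [4]. For a general finite chain, Talli et al. [5] show that the decision need only depend on the last reported state, its age and the current state. They find a local optimum in polynomial time and a near-global optimum in exponential time.

With several sources and an additive cost, Whittle's relaxation [6] separates the problem by source; see [7], [8]. Shisher et al. [9] allow a non-additive cost and correlated sources. Their schedules ignore the source values, and their gap is small when the coupling is weak. In distributed databases, nonlinear functions are monitored through local "safe zones" [10], [11]. A static relative of our problem is to find a few variables that nearly determine a Boolean function. Blais et al. [12] give a bicriteria tester for it using submodular minimization.

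Our starting point is the work of Graves, Perazzone and Chan [13]. Their sources are binary, and their destination selects the top $K$ free sources from the last reported values. They bound its error probability within a factor of four by a weighted sum of local errors plus a tail term, and they optimize this bound. They also observe that the coupling prevents a direct treatment as a restless bandit. We ask whether the coupling can be overcome for every function and every collection of independent chains.

We show that it can, at the price of an absolute constant. Theorem 3 removes all coordination between the sources. Theorem 5 splits the optimal cost into single-source costs and a tail error. Theorem 6, the main result, computes a constant-factor optimal policy in polynomial time. We know of no earlier guarantee of this kind for a general non-additive function. No symmetry, monotonicity, reversibility or mixing bound is needed. We do need independent sources, reliable links and no feedback, and the update budget is an average over time.

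## II. Notation and Model

### A. Notation

Let $[q]=\{1,\dots,q\}$. Bold letters collect all sources, and $X_{<n}$ and $X_{>n}$ collect those before and after source $n$. The norm $\|\cdot\|$ is that of a real Hilbert space. For a random vector $h$ and an observation $O$, put

$$\|h\|_2^2=\mathbb E\|h\|^2,\qquad \operatorname{mmse}(h\mid O)=\big\|h-\mathbb E[h\mid O]\big\|_2^2 .$$

A function of the states is treated as a random vector by evaluating it at the current states.

### B. Model

Source $n\in[N]$ is a stationary irreducible Markov chain $X_n(t)$ with at most $k$ states, transition matrix $P_n$ and stationary law $\pi_n$. The sources are independent.

A *protocol* has a horizon $T$ and a random seed $\omega$, which is independent of the states and known to every node. In slot $t\in[T]$, source $n$ either sends a message, in which case $U_n(t)=1$, or stays silent. The decision and the message are arbitrary measurable functions of $\omega$ and $X_n(1),\dots,X_n(t)$. There is no limit on message length.

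The destination computes an output $A(t)$ from $\omega$ and all messages sent up to slot $t$, including their senders and times. To model a delay of $\Delta\ge0$ slots, this output is judged against the states at time $t+\Delta$.

### C. System Operation

The correct output in state $\mathbf x$ is $f(\mathbf x)\in\mathcal A$, where $f$ is arbitrary. We take $\mathcal A$ to be a subset of a Hilbert space with diameter at most one, and the distortion to be $\|a-b\|^2$. This covers the following cases.

- For error probability, represent distinct outputs by orthogonal vectors of length $1/\sqrt2$.
- For absolute error on $[0,1]$, represent $a$ by the indicator of $[0,a]$ in $L^2[0,1]$.
- For *mean-square error*, $\mathcal A$ is a convex subset of Euclidean space.

Set $\kappa=1$ for mean-square error and $\kappa=2$ otherwise. The task of [13] is error probability with binary sources, $\Delta=1$, and $f$ the set of the first $K$ free sources.

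**Operational Definition 1.** The *rate* of a protocol is $r=\sum_n r_n$, where $r_n=\frac1T\sum_{t=1}^T\mathbb E[U_n(t)]$.

**Operational Definition 2.** Its *error* is $\varepsilon=\frac1T\sum_{t=1}^T\mathbb E\|f(\mathbf X(t+\Delta))-A(t)\|^2$.

For a price $\gamma>0$, let $J^*(\gamma)=\inf(\varepsilon+\gamma r)$. Let $\varepsilon^*(r)$ be the infimum of the error at rate at most $r$. Both infima range over all protocols and all horizons. Finally, define

$$F(\mathbf x)=\mathbb E[f(\mathbf X(\Delta))\mid \mathbf X(0)=\mathbf x],\qquad \varepsilon_0=\mathbb E\|f(\mathbf X(\Delta))-F(\mathbf X(0))\|^2 .$$

Let $\mathbf O$ be an observation of the past and present. Every output based on $\mathbf O$ has error at least $\varepsilon_0+\operatorname{mmse}(F\mid\mathbf O)$. The destination can attain

$$\kappa\big(\varepsilon_0+\operatorname{mmse}(F\mid \mathbf O)\big).\tag{1}$$

For $\kappa=1$ it outputs the posterior mean of the target. For $\kappa=2$ it outputs an independent sample from the posterior of the target.

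## III. Main Theorems

The first difficulty is that sources can coordinate without hearing each other. For example, they can all save updates in the same slots, so that their errors coincide. We begin by removing this possibility.

A *stationary scheme* for source $n$ has a memory process $\Theta_n(t)$, $t\in\mathbb Z$, which takes values in a standard Borel space and is jointly stationary with $X_n$. Write $W_n(t)=(X_n(t-u),\Theta_n(t-u))_{u\ge0}$ for the history. We require that, given $W_n(t)$, the next state has law $P_n(X_n(t),\cdot)$. The decision $U_n(t)$ is a fixed function of $W_n(t)$, and an update carries $W_n(t)$.

The observation $O_n(t)$ is the last update together with its age, or a null symbol if there has been no update. The rate is $R_n=\mathbb E[U_n(t)]$. Schemes of different sources are always independent.

**Theorem 3.** *Let $0<\eta<1/2$. For every protocol with rates $r_n$ and error $\varepsilon$, there are independent stationary schemes with*

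$$R_n\le \frac{r_n}{\eta}\quad\text{for all }n,\qquad \operatorname{mmse}(F\mid\mathbf O)\le\frac{\varepsilon-\varepsilon_0}{1-2\eta}.$$

*Proof.* See Appendix A. Each source simulates the given protocol on its own path, for every seed and every clock offset. It accumulates the average number of simulated messages, and sends whenever the total passes a multiple of $\eta$. Any two paths that the destination now confuses were also confused by at least a fraction $1-2\eta$ of the simulations. A martingale decomposition adds up this fact over the sources without a loss in $N$. ∎

**Remark 4.** This trade-off is close to the best possible. Take memoryless fair $\pm1$ sources, $\Delta=0$, and mean-square error for $f=\frac12\prod_n x_n$. Let all sources report their ones during a common fraction $\eta$ of the slots. This has rate $\eta N/2$ and error $(1-\eta)/4$.

Under a stationary scheme, the guess made after silence is independent of the current bit. So bit $n$ is guessed wrongly with probability at least $1/2-R_n$, and its posterior mean $m_n$ satisfies $\mathbb E m_n^2\le\mathbb E|m_n|\le2R_n$. At total rate at most $cN/2$, the error is therefore at least $(1-c^N)/4$. Letting $N$ grow with $c<1$, any rate factor below $1/\eta$ forces an error factor of at least $1/(1-\eta)$.

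We next separate the sources. For a Hilbert-valued function $g$ of the states, let $g_n(x)$ be $g$ with coordinate $n$ fixed to $x$. We regard $g_n(x)$ as a vector in the $L^2$ space of the other coordinates. For a stationary scheme of source $n$, put $D_n(g)=\operatorname{mmse}(g_n(X_n)\mid O_n)$. Define

$$V_n(g,\gamma)=\inf_{\text{schemes of source }n}\big(D_n(g)+\gamma R_n\big),$$

$$\Phi(\gamma)=\inf_g\Big\{\|F-g\|_2^2+\sum_{n=1}^N V_n(g,\gamma)\Big\}.$$

Each $V_n$ is the value of an ordinary remote estimation problem with one source.

**Theorem 5.** *For every protocol with rate $r$ and error $\varepsilon$, every $\gamma>0$ and every $0<\eta<1/2$,*

$$\Phi(\gamma)\le\frac{\varepsilon-\varepsilon_0}{1-2\eta}+\frac{\gamma r}{\eta}.\tag{2}$$

*Moreover,*

$$\varepsilon_0+\tfrac13\Phi(\gamma)\le J^*(\gamma)\le2\kappa\big(\varepsilon_0+\Phi(\gamma)\big).\tag{3}$$

*Proof.* See Appendix B. For (2), we obtain $g$ by averaging $F$ over the states that the schemes of Theorem 3 confuse with the true one. ∎

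Thus the additive structure of a restless bandit is available after $F$ is replaced by a suitable $g$. The term $\|F-g\|_2^2$ generalizes the tail error of [13]. To see this, ignore the delay in the top-$K$ task and take $g=\mathbb E[f\mid X_{<m}]$. Let $\alpha_n$ be the probability that fewer than $K$ sources before $n$ are free, and let $\beta_n$ be the error probability for source $n$. Then

$$\|F-g\|_2^2+\sum_nD_n(g)\le\alpha_m+\sum_{n<m}\alpha_n\beta_n ,$$

which is the expression used there.

Theorem 5 does not yet give an algorithm. The function $g$ has exponentially many values, and each $V_n$ is itself a joint design of a sender and an estimator. Our algorithm computes neither. It searches directly among the following policies.

A *table policy* has an age limit $L$ and scores $z_n(y,s,x)\in[0,1]$ for states $x,y$ and ages $1\le s<L$. Scores at $s=0$ and $s=L$ are zero by convention. Source $n$ remembers its last reported state $Y_n$ and the age $S_n$ of that report. With $s=S_n(t-1)+1$, it sends its current state exactly when

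$$z_n\big(Y_n(t-1),s,X_n(t)\big)>\eta\quad\text{or}\quad s=L .$$

After an update, $(Y_n,S_n)=(X_n,0)$. Otherwise $Y_n$ is kept and $S_n=s$.

The triple $(X_n,Y_n,S_n)$ is a finite Markov chain, and the policy specifies one of its stationary laws. In the first slot, each source independently draws $(Y_n,S_n)$ from this law given its state, and sends the pair. The system is stationary from then on, and we quote its stationary rate $R=\sum_nR_n$. Start-up adds at most $N/T$ over a horizon $T$.

The algorithm is given the matrices $P_n$, with rational entries, and can evaluate $f$ and the distortion as black boxes. Numerical parameters are rational.

**Theorem 6.** *There is a randomized algorithm with the following property. Given an instance of the model of Section II and parameters $\gamma>0$, $\xi\in(0,1)$ and $\eta\in(0,1/3]$, it outputs a table policy and a destination rule. With probability at least $1-\xi$, their error $\varepsilon'$ and rate $R$ satisfy*

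$$\varepsilon'+\gamma R\le\frac{2\kappa}{(1-2\eta)^2}\,\varepsilon+\frac{\gamma r}{\eta^2}+\xi\tag{4}$$

*for every protocol, where $\varepsilon$ and $r$ are that protocol's error and rate. The algorithm and the destination rule run in time polynomial in the input size, $\Delta$, $\gamma$, $1/\xi$ and $1/\eta$.*

*In particular, $\eta=1/4$ gives $\varepsilon'+\gamma R\le16J^*(\gamma)+\xi$. For mean-square error, $\eta=0.29$ gives $\varepsilon'+\gamma R\le12J^*(\gamma)+\xi$.*

*Proof.* See Appendix C. In each round, the algorithm raises the scores of entries at which silence causes error and lowers those at which updates are spent. This is a gradient step on an affine function built from the current policy. At the current table, that function bounds the true cost from above, up to a constant factor and a small additive term. The key step is to construct one fixed table at which the function of *every* policy is at most a constant times the optimum. Online gradient descent then does as well as this unknown table. ∎

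The original question in [13] is posed with a rate budget. Theorem 6 answers it in the following bicriteria form.

**Corollary 7.** *Given $r>0$ and $\delta,\xi\in(0,1)$, one can compute, with probability at least $1-\xi$, a table policy and destination rule satisfying either chosen guarantee:*

1. *$R\le33r$ and $\varepsilon'\le33\,\varepsilon^*(r)+\xi$;*
2. *$R\le9600\,\delta^{-3}r$ and $\varepsilon'\le\kappa(2+\delta)\,\varepsilon^*(r)+\xi$.*

*The time is polynomial in the input size, $\Delta$, $1/r$, $1/\delta$ and $1/\xi$.*

*Proof.* See Appendix D. ∎

We do not claim that the constants are optimal. For the specific task and destination of [13], they do not improve the factor of four obtained there.

## Appendix A. Proof of Theorem 3

We first record two elementary facts that are also used later. The first is the martingale decomposition behind the Efron–Stein inequality [14].

Let $W_1,\dots,W_N$ be independent, and let $O_n$ be a function of $W_n$. Let $E_n$ be conditional expectation given $O_n$ and all $W_\ell$ with $\ell\ne n$. Put $E_{>n}=\prod_{\ell>n}E_\ell$.

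**Lemma 8.** *For every square-integrable function $h$ of $\mathbf W$,*

$$\operatorname{mmse}(h\mid\mathbf O)=\sum_n\|(I-E_n)E_{>n}h\|_2^2 .$$

*Proof.* By independence, the $E_n$ are commuting orthogonal projections, and their product is $\mathbb E[\,\cdot\mid\mathbf O]$. Term $n$ equals $\|E_{>n}h\|_2^2-\|E_nE_{>n}h\|_2^2$, so the sum telescopes. ∎

**Lemma 9.** *Let $(h,\chi)$ and $(h',\chi')$ be conditionally i.i.d. given a $\sigma$-field $\mathcal G$, with $h$ bounded and $\chi\in\{0,1\}$. For every bounded $\mathcal G$-measurable vector $a$,*

$$\tfrac12\mathbb E\big[\|h-h'\|^2\chi\chi'\big]\le\mathbb E\big[\|h-a\|^2\chi\big].$$

*Equality holds when $\chi=1$ and $a=\mathbb E[h\mid\mathcal G]$.*

*Proof.* Conditionally on $\mathcal G$, the left side equals $\mathbb E[\chi]\,\mathbb E[\|h-a\|^2\chi]-\|\mathbb E[(h-a)\chi]\|^2$. ∎

### A. The schemes

The construction is a causal analogue of the threshold rounding used in submodular minimization [15]. Let $u_n(i,\omega;x_1,\dots,x_i)$ be the decision of the given protocol in slot $i$. Extend $X_n$ to all integer times, and define

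$$p_n(t)=\frac1T\sum_{i=1}^T\mathbb E_\omega\,u_n\big(i,\omega;X_n(t-i+1),\dots,X_n(t)\big).$$

Stationarity gives $\mathbb E\,p_n(t)=r_n$.

Let $\Theta_n(0)$ be uniform on $[0,\eta)$ and independent of everything else. For all integers $t$, set

$$\Theta_n(t)=\Theta_n(t-1)+p_n(t)\pmod\eta,\qquad U_n(t)=\mathbf 1\{\Theta_n(t-1)+p_n(t)\ge\eta\}.$$

Each $\Theta_n(t)$ is uniform and independent of the whole path $X_n$. Hence this is a stationary scheme, and

$$R_n=\mathbb E\min\{1,p_n(t)/\eta\}\le r_n/\eta .$$

Work at time zero, with $W_n=W_n(0)$ and $O_n=O_n(0)$. Let $\tau_n\le0$ be the time of the last update, or $-\infty$ if there is none. The counter has not wrapped around after $\tau_n$, so

$$\sum_{\tau_n<t\le0}p_n(t)\le\eta.\tag{5}$$

### B. The error bound

For $\theta=(j,\omega)$ with $j\in[T]$, let *run $\theta$* be the given protocol with seed $\omega$, shifted so that slot $j$ falls at time zero. Let $\varepsilon_\theta$ be its expected distortion in that slot. We write $\mathbb E_\theta$ for the average over uniform $j$ and over $\omega$, so that $\mathbb E_\theta\varepsilon_\theta=\varepsilon$.

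Let $\chi_n^\theta$ indicate that source $n$ is silent in run $\theta$ throughout $(\tau_n,0]$. At time $t\le0$, run $\theta$ is in slot $j+t$ if it has started. For a fixed path, the fraction of runs in which source $n$ sends at time $t$ is therefore at most $p_n(t)$. By (5),

$$\mathbb E_\theta\,\chi_n^\theta\ge1-\eta\quad\text{for almost every }W_n.\tag{6}$$

Fix $\theta$. Let $O_n^\theta$ consist of $O_n$ and $\chi_n^\theta$, together with all of $W_n$ when $\chi_n^\theta=0$. This observation determines every message of source $n$ in run $\theta$ up to time zero. Indeed, messages up to time $\tau_n$ can be computed from $O_n$, and there are no later ones when $\chi_n^\theta=1$.

Let $E_n^\theta$ be the projections for these finer observations, and put $h_n=E_{>n}F$. Lemma 8 gives

$$\varepsilon_\theta-\varepsilon_0\ge\sum_n\|(I-E_n^\theta)E_{>n}^\theta F\|_2^2\ge\sum_n\|(I-E_n^\theta)h_n\|_2^2 .$$

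For the second inequality, apply the contraction $E_{>n}$ to term $n$. It commutes with $E_n^\theta$, and $E_{>n}E^\theta_{>n}=E_{>n}$.

Now resample $W_n$ conditionally on $O_n$, leaving the other sources unchanged, and mark the resulting quantities with a prime. On the event $\chi_n^\theta=1$, the vector $E_n^\theta h_n$ is a function of $O_n$ and the other sources only. Lemma 9 therefore gives

$$\|(I-E_n^\theta)h_n\|_2^2\ge\tfrac12\mathbb E\big[\|h_n-h_n'\|^2\,\chi_n^\theta\,(\chi_n^\theta)'\big].$$

The vectors $h_n$ and $h_n'$ do not depend on $\theta$. By (6), the product of the two indicators has $\theta$-average at least $1-2\eta$. Averaging over $\theta$ and using both lemmas again,

$$\varepsilon-\varepsilon_0\ge(1-2\eta)\sum_n\|(I-E_n)h_n\|_2^2=(1-2\eta)\operatorname{mmse}(F\mid\mathbf O).\qquad∎$$

## Appendix B. Proof of Theorem 5

Take the schemes of Theorem 3. For a function $\phi$ of the state of source $n$, define

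$$(M_n\phi)(x)=\mathbb E\big[\,\mathbb E[\phi(X_n)\mid O_n]\ \big|\ X_n=x\big].$$

This operator is self-adjoint on $L^2(\pi_n)$, with eigenvalues in $[0,1]$. Let it act on coordinate $n$ of functions of all the states, and put $M=\prod_nM_n$. By independence,

$$\operatorname{mmse}(F\mid\mathbf O)=\langle F,(I-M)F\rangle,\qquad D_n(g)=\langle g,(I-M_n)g\rangle .$$

Choose $g=MF$, and expand $F$ in a product basis of eigenfunctions. Consider a basis function with eigenvalues $b_1,\dots,b_N$, and let $b=\prod_nb_n$. Since

$$1-b=\sum_n(1-b_n)\prod_{\ell<n}b_\ell\ge b\sum_n(1-b_n),$$

we have

$$(1-b)^2+b^2\sum_n(1-b_n)\le(1-b)^2+b(1-b)=1-b .$$

Summing over the basis gives

$$\|F-g\|_2^2+\sum_nD_n(g)\le\operatorname{mmse}(F\mid\mathbf O).$$

Adding $\gamma\sum_nR_n$ and applying Theorem 3 proves (2). The choice $\eta=1/3$ gives the lower bound in (3).

For the upper bound, take any $g$ and any independent stationary schemes. By Lemma 8,

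$$\operatorname{mmse}(g\mid\mathbf O)\le\sum_n\|(I-E_n)g\|_2^2=\sum_nD_n(g).$$

Hence $\operatorname{mmse}(F\mid\mathbf O)\le2\|F-g\|_2^2+2\sum_nD_n(g)$.

These schemes can be run as a protocol. In the first slot, source $n$ samples its history given $X_n(1)$ and sends $O_n(1)$. It then generates each new memory value from its conditional law given the history and the new state. The start-up rate $N/T$ vanishes as $T\to\infty$. Applying (1) and taking infima completes the proof. ∎

## Appendix C. Proof of Theorem 6

### A. Zones that can be compared with every policy

Fix one source and drop its index. Let $\phi=g_n$ and $V=V_n(g,c)$ for a price $c>0$. For a table policy in stationarity, $X,Y,S,U$ refer to the current slot and $Y^-,S^-$ to the previous one.

**Lemma 10.** *There are sets of states $Z(y,s)$ and vectors $a(y,s)$, for all states $y$ and integers $s\ge0$, with $y\in Z(y,0)$, such that every table policy satisfies*

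$$\mathbb E\big[\|\phi(X)-a(Y,S)\|^2\,\mathbf 1\{X\in Z(Y,S)\}\big]+c\,\Pr\big(U=1,\ X\notin Z(Y^-,S^-+1)\big)\le V .$$

The policy need not follow the zones $Z$. It is charged only for errors made inside them and for updates sent outside them.

*Proof.* We use the vanishing-discount method [16] on an auxiliary problem in which each update installs a sequence of future estimates.

Let $C$ be the convex hull of the finitely many vectors $\phi(x)$. The space of sequences $\alpha=(\alpha_0,\alpha_1,\dots)$ in $C$ is compact in the product topology. Let $\sigma$ be the left shift. For $\beta\in(0,1)$, consider the equations

$$Q(x,\alpha)=\|\phi(x)-\alpha_0\|^2+\beta\sum_{x'}P(x,x')J(x',\sigma\alpha),$$

$$H(x)=\min_\alpha Q(x,\alpha),\qquad J(x,\alpha)=\min\{Q(x,\alpha),\,c+H(x)\}.$$

They define a $\beta$-contraction on continuous functions $J$, so they have a continuous solution. Let $\alpha^x$ attain $H(x)$. Put $\rho_\beta=J-H$ and $v_\beta=H-\beta PH$. Then $0\le\rho_\beta\le c$, $\rho_\beta(x,\alpha^x)=0$, and

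$$\rho_\beta(x,\alpha)=\min\Big\{c,\ \|\phi(x)-\alpha_0\|^2-v_\beta(x)+\beta\sum_{x'}P(x,x')\rho_\beta(x',\sigma\alpha)\Big\}.\tag{7}$$

Taking $\alpha=\alpha^x$ shows that $v_\beta(x)\ge0$. Taking $\alpha_0=\phi(x)$ shows that $v_\beta(x)\le c$.

We claim that $\mathbb E\,v_\beta(X)\le V$. Take any stationary scheme with distortion $D$ and rate $R$, and fix a $C$-valued version of its posterior mean. Let $\alpha(t)$ list the estimates it would produce at times $t,t+1,\dots$ if no further update came. Then $\alpha(t+1)=\sigma\alpha(t)$ unless $U(t+1)=1$. By (7) and the Markov property,

$$\mathbb E\,\rho_\beta(X(t),\alpha(t))\le D-\mathbb E\,v_\beta(X)+\mathbb E\,\rho_\beta(X(t+1),\alpha(t+1))+cR .$$

The two terms in $\rho_\beta$ are equal by stationarity, which proves the claim.

By a diagonal argument, choose a sequence $\beta\to1$ along which $v_\beta(x)$, $\alpha^y_s$ and $\rho_\beta(x,\sigma^s\alpha^y)$ converge for all $x,y,s$. Call the limits $v(x)$, $a(y,s)$ and $\rho(y,s,x)$. Then $v\ge0$, $\mathbb E\,v(X)\le V$, $0\le\rho\le c$, $\rho(y,0,y)=0$, and

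$$\rho(y,s,x)=\min\Big\{c,\ \|\phi(x)-a(y,s)\|^2-v(x)+\sum_{x'}P(x,x')\rho(y,s+1,x')\Big\}.$$

Set $Z(y,s)=\{x:\rho(y,s,x)<c\}$. For every $y,s,x$,

$$\|\phi(x)-a(y,s)\|^2\,\mathbf 1\{x\in Z(y,s)\}+\sum_{x'}P(x,x')\rho(y,s+1,x')-\rho(y,s,x)\le v(x).\tag{8}$$

Inside the zone this is an equality. Outside it, $\rho(y,s,x)=c$, so the left side is at most zero while $v(x)\ge0$.

Average (8) under the stationary law of any table policy. The terms in $\rho$ contribute

$$\mathbb E\big[\rho(Y^-,S^-+1,X)-\rho(Y,S,X)\big]=\mathbb E\big[U\,\rho(Y^-,S^-+1,X)\big].$$

Indeed, the two arguments agree when $U=0$, and the second value is $\rho(X,0,X)=0$ when $U=1$. The last expression is at least $c\Pr(U=1,\ X\notin Z(Y^-,S^-+1))$. ∎

### B. The affine function of a policy

Set

$$\lambda=\frac{\gamma(1-2\eta)}{\kappa\eta},\qquad L=\Big\lceil\frac{3\gamma N}{\xi}\Big\rceil+1 .$$

Fix a table policy $z$ with age limit $L$. From now on, $W_n=(X_n,Y_n,S_n)$ and $O_n=(Y_n,S_n)$. Let $X_n'$ be a conditionally independent copy of $X_n$ given $O_n$. For a function $h$ of the states, define

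$$d_n^h(x,x')=\mathbb E\Big\|\mathbb E\big[h(X_{<n},x,X_{>n})-h(X_{<n},x',X_{>n})\ \big|\ X_{<n},O_{>n}\big]\Big\|^2 .$$

Lemmas 8 and 9 give

$$\sum_n\tfrac12\mathbb E\,d_n^h(X_n,X_n')=\operatorname{mmse}(h\mid\mathbf O)\le\|h\|_2^2 .\tag{9}$$

By irreducibility, each $X_\ell$ has law $\pi_\ell$ under the policy. Jensen's inequality then gives

$$d_n^h(x,x')\le\|h_n(x)-h_n(x')\|^2,\tag{10}$$

where $h_n(x)$ is $h$ with coordinate $n$ fixed, as in Section III.

For any table of scores $\zeta$, define

$$\Lambda_z(\zeta)=\sum_n\Big\{\tfrac12\mathbb E\Big[d_n^F(X_n,X_n')\big(1-\zeta_n(Y_n,S_n,X_n)-\zeta_n(Y_n,S_n,X_n')\big)\Big]+\lambda\,\mathbb E\big[U_n\,\zeta_n(Y_n^-,S_n^-+1,X_n)\big]\Big\}.$$

All expectations are taken under the policy $z$, so $\Lambda_z$ is affine in $\zeta$.

**Lemma 11.** *Every table policy $z$ with age limit $L$ satisfies*

$$\Lambda_z(z)\ge(1-2\eta)\operatorname{mmse}(F\mid\mathbf O)+\lambda\eta\,(R-N/L).\tag{11}$$

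*There is also a single table $z^*$ such that every such policy $z$ satisfies*

$$\Lambda_z(z^*)\le2\Phi(\lambda/2).\tag{12}$$

*Proof.* The score at $(Y_n,S_n,X_n)$ is at most $\eta$ almost surely, and the same holds with $X_n'$. Every update not forced by the age limit has score above $\eta$. Forced updates have rate at most $1/L$ per source. Together with (9), these facts give (11).

For (12), fix $g$ and apply Lemma 10 to each $g_n$ with $c=\lambda/2$. Put

$$z_n^*(y,s,x)=\mathbf 1\{x\notin Z_n(y,s)\},\qquad1\le s<L .$$

This table does not depend on $z$. Let $\chi_n$ and $\chi_n'$ indicate that $X_n$ and $X_n'$ lie in $Z_n(Y_n,S_n)$. Both equal one when $S_n=0$. In $\Lambda_z(z^*)$, the factor multiplying $d_n^F$ is $\chi_n+\chi_n'-1\le\chi_n\chi_n'$. Also $d_n^F\le2d_n^{F-g}+2d_n^g$. By (9), (10) and Lemma 9, the error terms of $\Lambda_z(z^*)$ sum to at most

$$2\|F-g\|_2^2+2\sum_n\mathbb E\big[\|g_n(X_n)-a_n(Y_n,S_n)\|^2\chi_n\big].$$

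The update term of source $n$ is at most $2c\Pr(U_n=1,\ X_n\notin Z_n(Y_n^-,S_n^-+1))$. Lemma 10 now yields

$$\Lambda_z(z^*)\le2\Big(\|F-g\|_2^2+\sum_nV_n(g,\lambda/2)\Big).$$

There are only finitely many tables with entries in $\{0,1\}$. One of them occurs infinitely often along a minimizing sequence of functions $g$, and it satisfies (12). ∎

### C. The algorithm

Deriving a linear inequality from a rounded solution follows the round-or-cut method of Carr et al. [17]. We process these inequalities with Zinkevich's online gradient descent [18]. Put

$$\nu=\xi/66,\qquad G=N(1+\lambda),\qquad\mu=\nu/G^2,\qquad q=\lceil Nk^2LG^2/\nu^2\rceil .$$

Start from $z^1=0$. For $i=1,\dots,q$, do the following.

1. For each source, compute a stationary law of $(X_n,Y_n,S_n)$ under the table $z^i$. This also gives the total rate $R^i$.
2. Estimate every $d_n^F(x,x')$ to within $\nu/N$. Let $\widehat\Lambda_i$ be the resulting estimate of $\Lambda_{z^i}$, and let $\widehat e_i$ be the estimate of $\operatorname{mmse}(F\mid\mathbf O)$ given by (9).
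3. Obtain $z^{i+1}$ from $z^i-\mu\nabla\widehat\Lambda_i$ by clipping each entry to $[0,1]$.

Output the policy that minimizes $\kappa\widehat e_i+\gamma R^i$.

*Running time.* Step 1 is a rational linear feasibility problem with at most $k^2L$ unknowns per source. Its coefficients come from $P_n$, and the scores only determine which transitions are updates.

Step 2 uses the paired sampling familiar from sensitivity analysis [19]. Draw $X_{<n}$ and $O_{>n}$. Then, twice and independently, draw $X_{>n}$ given $O_{>n}$, simulate $\Delta$ steps from the two states with $x$ and $x'$ in coordinate $n$, and take the difference of the values of $f$. The inner product of the two differences lies in $[-1,1]$ and has mean $d_n^F(x,x')$. It can be computed from distortions alone, because

$$2\langle a-b,a'-b'\rangle=\|a-b'\|^2+\|b-a'\|^2-\|a-a'\|^2-\|b-b'\|^2 .$$

By Hoeffding's inequality, $O(N^2\nu^{-2}\log(qNk^2/\xi))$ fresh samples per estimate make all estimates accurate with probability at least $1-\xi$. We work on this event.

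*Guarantee.* We have $|\widehat\Lambda_i-\Lambda_{z^i}|\le\nu$ on all tables, and $\widehat e_i$ is within $\nu$ of its target. The gradient has $\ell^1$ norm, and hence Euclidean norm, at most $G$. Clipping does not increase the distance to $z^*$, so

$$\|z^{i+1}-z^*\|^2\le\|z^i-z^*\|^2-2\mu\big(\widehat\Lambda_i(z^i)-\widehat\Lambda_i(z^*)\big)+\mu^2G^2 .$$

Summing over $i$ and using $\|z^1-z^*\|^2\le Nk^2L$ gives

$$\frac1q\sum_{i=1}^q\big(\widehat\Lambda_i(z^i)-\widehat\Lambda_i(z^*)\big)\le\frac{Nk^2L}{2\mu q}+\frac{\mu G^2}{2}\le\nu .$$

By (12), some round has $\Lambda_{z^i}(z^i)\le2\Phi(\lambda/2)+3\nu$. Combine this with (11) and with (2) at price $\lambda/2$. For that round and every protocol,

$$(1-2\eta)\operatorname{mmse}(F\mid\mathbf O)+\lambda\eta\,(R-N/L)\le\frac{2(\varepsilon-\varepsilon_0)}{1-2\eta}+\frac{\lambda r}{\eta}+3\nu .$$

Multiply by $\kappa/(1-2\eta)$, which is at most 6, and add $\kappa\varepsilon_0$. Selecting the output by estimated cost loses at most $2\kappa\nu$ more. The output policy therefore satisfies

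$$\kappa\big(\varepsilon_0+\operatorname{mmse}(F\mid\mathbf O)\big)+\gamma R\le\frac{2\kappa\varepsilon}{(1-2\eta)^2}+\frac{\gamma r}{\eta^2}+\frac{\gamma N}{L}+22\nu .$$

The last two terms sum to at most $2\xi/3$.

*The destination.* In each slot, the destination independently draws every source's state from its stationary law given $(Y_n,S_n)$. It simulates $\Delta$ steps and evaluates $f$. The result is a posterior sample of the target, so it attains (1) with $\kappa=2$. For mean-square error, the destination averages $\lceil3/\xi\rceil$ such samples. This exceeds (1) with $\kappa=1$ by at most $\xi/3$. In both cases (4) follows. ∎

## Appendix D. Proof of Corollary 7

Let $w=\xi/35$. For each multiple $e$ of $w$ in $(0,1+w]$, run Theorem 6 with accuracy $\delta w^2/4$ and the parameters below. Since $\varepsilon^*(r)\le1$, one of these values satisfies $\varepsilon^*(r)<e\le\varepsilon^*(r)+w$. For that value, some protocol has rate at most $r$ and error at most $e$.

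For guarantee 1, use $\eta=1/4$ and $\gamma=e/r$. Then (4) gives $\varepsilon'+\gamma R\le33e$. Hence $\varepsilon'\le33e$ and $R\le33r$.

For guarantee 2, use $\eta=\delta/20$ and $\gamma=\delta\eta^2e/(4r)$. Since $2/(1-2\eta)^2\le2+\delta/2$, inequality (4) gives

$$\varepsilon'+\gamma R\le\kappa(2+\delta)e\le6e .$$

Hence $\varepsilon'\le\kappa(2+\delta)e$ and $R\le24r/(\delta\eta^2)=9600\,\delta^{-3}r$.

In either case, discard the outputs that violate the rate bound, which can be checked exactly. Estimate the errors of the rest to within $w$ by simulation, with total failure probability at most $w$, and keep the best. The additive loss in error is at most $33w+2w=\xi$. There are at most $2/w$ runs, so the total failure probability is below $\xi$. ∎
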